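# A sharp a priori bound for primal and dual linear decision rules over symmetric polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear decision rules make multistage robust linear programs tractable, and dual linear decision rules bound their loss after the fact. We determine how large this loss can be. Consider $T$ stages, $m$ constraints, fixed recourse, deterministic costs, and right hand side uncertainty in a centrally symmetric polytope with $l$ pairs of facets. Let the state dimension $d$ bound the size of each observation and the rank of the coupling between past and future, both in the constraints and in the polytope. We prove that linear rules match optimal nonlinear policies once their uncertainty set is shrunk by a factor $O(\sqrt{d\,\log T\,\log m\,\log l})$. The guarantee is certified by a dual rule that is linear in auxiliary random factors. Its coefficients come from one linear and one semidefinite program. The factor is optimal up to a universal constant, logarithms included, whenever $m,l\ge (dT)^8$ and $d\ge(\log_2 ml)^{16}$. For boxes, the same upper and lower bounds hold without the term $\log l$.

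**Keywords** Linear decision rules · robust optimization · a priori error bounds · semidefinite programming · state dimension

## 1 Introduction

Optimal policies for multistage decision problems under uncertainty are rarely computable [19]. A standard remedy, introduced to robust optimization by Ben-Tal et al. [4], is to admit only decisions that are affine in the observations. Kuhn, Wiesemann and Georghiou [13] apply the same restriction to the dual problem and obtain a computable bound on the resulting loss. Their work leaves two questions open. How large can the loss become as the problem grows? And which probability distribution should be used in the dual bound of a robust problem? They observe that this choice matters greatly and that optimizing over it seems hard.

Linear rules are exact for certain scalar systems [8] and for two-stage problems over simplices [7]. Leclère [14] characterizes universal exactness in two stages. For two-stage covering problems, Bertsimas and Goyal [7] show that the worst cost ratio is essentially the square root of the number of uncertain parameters. Refinements use the geometry of the uncertainty set [6, 11], and Thomä et al. [21] treat multistage covering problems. These approximation guarantees need sign conditions on the data. For general uncertainty sets they grow polynomially with the total number of uncertain parameters, and hence with the horizon. On the second question, Hadjiyiannis et al. [12] extract critical scenarios from the primal approximation, Daryalal et al. [10] optimize the distribution in a Lagrangian dual, and Summers and Goulart [20] derive lower bounds from $H_\infty$ control. To our knowledge, none of these lower bounds has a comparable a priori guarantee.

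As is customary for safe approximations [5], we measure the loss by scaling the uncertainty set. Let $\varphi(\theta)$ be the optimal value at scale $\theta$, and let $\varphi^u(\theta)$ and $\varphi^l(\theta)$ be the primal and dual linear decision rule bounds. We assume fixed recourse, deterministic costs and a centrally symmetric polyhedral uncertainty set. The data may have arbitrary signs, and the uncertainty set may couple the stages. The results are as follows.

- We prove that
$$\varphi^u(\theta/\kappa)\le\varphi^l(\theta)\le\varphi(\theta)\le\varphi^u(\theta),\qquad \kappa=O\big(\sqrt{d\,\log T\,\log m\,\log l}\big).$$
Thus the square root law holds with the state dimension $d$ in place of the total number of uncertain parameters. If the nominal right hand sides are nonpositive, $\kappa$ also bounds the cost ratio.
- The distribution for the dual bound is selected by a semidefinite program of polynomial size. It represents the uncertainty as a linear function of auxiliary factors, and the dual rule is linear in these factors.
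- If $m,l\ge(dT)^8$ and $d\ge(\log_2 ml)^{16}$, the order of $\kappa$ cannot be improved, even when $\varphi^l$ is replaced by the true value $\varphi$. In this range the horizon contributes a factor of order exactly $\sqrt{\log T}$.

The upper bound compares the peak gain of a linear system with its energy gain, an idea that goes back to Boyd and Doyle [9] for time-invariant systems. It then uses a nonanticipative version of the randomized rounding of Nemirovski, Roos and Terlaky [17].

Section 2 introduces the model and the two approximations. Section 3 proves the upper bound, and Section 4 proves that it is sharp. Section 5 gives examples and describes the limits of the result.

**Notation** Vector components and matrix rows and columns are ordered by stage, and blocks may be empty. Subscripts such as $z_{<t}$ and $M_{\ge t,<t}$ select stages. A matrix is *causal* if it is block lower triangular. Its *order* is $\operatorname{ord}M:=\max_t\operatorname{rank}M_{\ge t,<t}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\mathbf 1$ for the vector of ones. We set $\tau_n:=1+\sqrt{2\ln(8n)}$. Asymptotic statements assume $T,m,l\ge2$.

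## 2 Multistage robust programs with fixed recourse

At stage $t=1,\dots,T$ the decision maker observes $\xi_t\in\mathbb R^{k_t}$ and then selects $x_t(\xi_{\le t})$. The uncertainty set is
$$\Xi=\{\xi\in\mathbb R^k:\|W\xi\|_\infty\le1\},$$
where $W\in\mathbb R^{l\times k}$ has full column rank. For $\theta>0$, let $\mathcal P_\theta$ be the set of finitely supported distributions on $\theta\Xi$ with mean zero. We denote by $\varphi(\theta)$ the optimal value of
$$\begin{array}{ll}\text{minimize}&\displaystyle\sup_{\mathbb P\in\mathcal P_\theta}\mathbb E_{\mathbb P}\big(c^\top x(\xi)\big)\\ \text{subject to}&Ax(\xi)+B\xi\le b\quad\forall\xi\in\theta\Xi,\end{array}\tag{$\mathcal{MRP}$}$$
where $x$ ranges over all nonanticipative policies and $b\in\mathbb R^m$. Infeasible problems have value $+\infty$.

If $k_1=0$ and $c$ vanishes after the first stage, the objective is deterministic. By using an epigraph variable, $\mathcal{MRP}$ therefore covers the minimization of worst-case cost.

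We assign each row of $[A\ B]$ and of $W$ to the last stage that it involves, so that $A$, $B$ and $W$ are causal. We assume throughout that the nominal problem $\min\{c^\top x:Ax\le b\}$ has a finite value. Then
$$\mathcal D:=\{\lambda\ge0:A^\top\lambda+c=0\}$$
is nonempty. The *state dimension* is
$$d:=\max\{k_1,\dots,k_T,\ \operatorname{ord}[A\ B],\ \operatorname{ord}W\}.\tag{2.1}$$
If the past affects later constraints only through the state of a linear system, then $\operatorname{ord}[A\ B]$ is at most the dimension of that state. If $\Xi$ is a product of stagewise sets, then $\operatorname{ord}W=0$. The number of decisions and constraints within a stage is unrestricted.

### 2.1 Primal approximation

Let $\varphi^u(\theta)$ be the value of $\mathcal{MRP}$ over rules $x(\xi)=\bar x+X\xi$ with $X$ causal. Such a rule costs $c^\top\bar x$. By linear programming duality, the support function of $\Xi$ at a row vector $v$ is
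$$h(v)=\min\{\|w\|_1:w^\top W=v\}.\tag{2.2}$$
The rule is feasible iff $(A\bar x)_i+\theta h((AX+B)_i)\le b_i$ for every row $i$. Hence $\varphi^u(\theta)$ is the value of a linear program of polynomial size. Dualizing these $m$ constraints gives
$$\varphi^u(\theta)=\sup_{\lambda\in\mathcal D}\big\{\theta g(\lambda)-b^\top\lambda\big\},\qquad g(\lambda):=\min_{X\text{ causal}}\sum_i\lambda_i\,h\big((AX+B)_i\big).\tag{2.3}$$
Since $\mathcal D\ne\emptyset$ and $g$ is finite, this identity also holds when the primal is infeasible. The supremum is attained whenever it is finite.

### 2.2 Dual approximation

A *factor model* for $\theta\Xi$ consists of a finitely supported random vector $\omega$, divided into stages, and a causal matrix $Z$ such that
$$\mathbb E(\omega_t\mid\omega_{<t})=0\quad\forall t,\qquad \xi:=Z\omega\in\theta\Xi\quad\text{a.s.}$$
A *dual linear decision rule* for this model is a vector $y=\lambda+Y\omega$, with $Y$ causal, that satisfies
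$$y\ge0\quad\text{a.s.},\qquad\mathbb E\big((A^\top y+c)_t\mid\omega_{\le t}\big)=0\quad\forall t.\tag{2.4}$$
Its value is $\mathbb E(y^\top(B\xi-b))$. These are the dual rules of [13], applied to the stochastic program in which $\omega$ is observed. Let $\varphi^l(\theta)$ be the supremum of their values over all factor models.

**Proposition 1** *We have $\varphi^l(\theta)\le\varphi(\theta)\le\varphi^u(\theta)$.*

*Proof* The second inequality is clear. For the first, fix a factor model, a dual rule and a feasible policy. The law of $\xi$ belongs to $\mathcal P_\theta$, and $x_t(\xi_{\le t})$ is a function of $\omega_{\le t}$. Thus (2.4) gives $\mathbb E(c^\top x)=-\mathbb E(y^\top Ax)\ge\mathbb E(y^\top(B\xi-b))$. □

## 3 An a priori bound on the gap

Fix $\lambda\in\mathcal D$ and set $\Lambda=\operatorname{diag}(\lambda)$. We associate a semidefinite program with $\lambda$. Its multipliers will give a primal rule, and its solution will give a dual rule.

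### 3.1 A semidefinite program

Define the subspaces
$$\mathcal L_t:=\{(u,\zeta)\in\mathbb R^m\times\mathbb R^k:u_{<t}=0,\ \zeta_{<t}=0,\ (A^\top\Lambda u)_{\ge t}=0\}.$$
Let $\gamma(\lambda)$ be the optimal value of
$$\begin{array}{ll}\text{maximize}&\sum_\nu(u^\nu)^\top\Lambda B\zeta^\nu\\ \text{subject to}&\sum_\nu(u^\nu_i)^2\le1\ \ \forall i\le m,\qquad\sum_\nu(W\zeta^\nu)_j^2\le1\ \ \forall j\le l,\end{array}\tag{3.1}$$
over finite families of pairs $(u^\nu,\zeta^\nu)\in\mathcal L_{t(\nu)}$.

Summing the outer products of the pairs with $t(\nu)=t$ gives an arbitrary positive semidefinite matrix $\Sigma_t$ with range in $\mathcal L_t$. Thus (3.1) is a semidefinite program with $T$ blocks of size at most $m+k$ and with $m+l$ linear constraints. Its feasible set is compact because $W$ has full column rank. Small multiples of the projections onto the $\mathcal L_t$ are strictly feasible.

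By strong duality, $\gamma(\lambda)$ is the minimum of $\mathbf 1^\top\alpha+\mathbf 1^\top\beta$ over all $\alpha,\beta\ge0$ with
$$u^\top\Lambda B\zeta\le\sum_i\alpha_iu_i^2+\sum_j\beta_j(W\zeta)_j^2\qquad\forall(u,\zeta)\in\mathcal L_t,\ \forall t.\tag{3.2}$$

### 3.2 Construction of the primal rule

**Proposition 2** *We have $g(\lambda)\le2\sqrt{6d(1+2\ln T)}\;\gamma(\lambda)$.*

The proof needs two lemmas. The first combines Arveson's distance formula [2] with the game recursion of $H_\infty$ control [3]. We prove the form that we use.

**Lemma 1** *Let $F$ and $G$ be causal, and let $0\le\rho<1$. Assume that $o^\top G\eta\le\rho|o||\eta|$ whenever, for some $t$,*
$$o_{<t}=0,\qquad\eta_{<t}=0,\qquad(F^\top o)_{\ge t}=0.$$
*Then there is a causal $X'$ such that $V=FX'+G$ satisfies $\|V\|\le1$ and $\operatorname{ord}V\le\operatorname{ord}[F\ G]$.*

*Proof* For a vector $z$ indexed by the rows of stages $\ge t$, write
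$$(o_t,z')=z+F_{\ge t,t}\,x_t+G_{\ge t,t}\,\eta_t,$$
where $o_t$ is the block of stage $t$. Set $J_{T+1}=0$ and
$$q_t(z,\eta_t)=\min_{x_t}\{|o_t|^2+J_{t+1}(z')\},\qquad J_t(z)=\sup_{\eta_t}\{q_t(z,\eta_t)-|\eta_t|^2\}.$$
We prove by backward induction that $J_t$ is a finite positive semidefinite quadratic form and that both optimizers can be chosen linear. We also prove that the path generated from $z$ by these optimizers satisfies
$$J_t(z)=|o_{\ge t}|^2-|\eta_{\ge t}|^2,\qquad\nabla J_t(z)=2o_{\ge t},\qquad F_{\ge s,s}^\top\,o_{\ge s}=0\quad\forall s\ge t.\tag{3.3}$$

Assume this for $t+1$. Then $q_t$ is a partial minimum of a positive semidefinite form. It is therefore such a form itself, and it has a linear minimizer. Continue optimally from stage $t+1$. By (3.3), the gradient of $|o_t|^2+J_{t+1}(z')$ with respect to $(o_t,z')$ is $2o_{\ge t}$. Stationarity in $x_t$ thus gives $F_{\ge t,t}^\top o_{\ge t}=0$, and $\nabla_zq_t=2o_{\ge t}$.

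Now take $z=0$ and any $\eta_t\ne0$, and pad the resulting path with zeros before stage $t$. Then $o=Fx+G\eta$ and $o^\top Fx=0$. The hypothesis gives $|o|^2=o^\top G\eta\le\rho|o||\eta|$, so
$$q_t(0,\eta_t)-|\eta_t|^2=|o|^2-|\eta|^2<0.$$
The maximization defining $J_t$ is therefore strictly concave and has a linear maximizer. Moreover, $J_t(z)\ge q_t(z,0)\ge0$, and $\nabla J_t=\nabla_zq_t$ at the maximizer. This completes the induction.

For an arbitrary input $\eta$, start from $z_1=0$ and use the minimizer at each stage. This defines a causal map $x=X'\eta$. Summing the inequalities
$$|o_t|^2-|\eta_t|^2+J_{t+1}(z_{t+1})\le J_t(z_t)$$
gives $|V\eta|\le|\eta|$. Finally, $o_{\ge t}$ depends on $\eta_{<t}$ only through $z_t$, which lies in the range of $[F\ G]_{\ge t,<t}$. □

The second lemma is where the horizon enters.

**Lemma 2** *Let $\|H\|\le1$, and assume that $H_{\ge t,\le t}$ and $H_{\le t,\ge t}$ have rank at most $r$ for every $t$. Then, for all positive vectors $\alpha$ and $\beta$,*
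$$\sum_{i,j}\sqrt{\alpha_i\beta_j}\,|H_{ij}|\le\sqrt{2r(1+2\ln T)}\;(\mathbf 1^\top\alpha+\mathbf 1^\top\beta).$$

*Proof* Normalize so that $\mathbf 1^\top\alpha+\mathbf 1^\top\beta=1$. Let $\mu_t$ be the total weight of the rows and columns of stage $t$, and discard empty stages. Let $\mu[s,t]$ be the sum of $\mu_v$ over all $v$ between $s$ and $t$, endpoints included. Write $H^{ts}$ for the block of row stage $t$ and column stage $s$. Two applications of the Cauchy–Schwarz inequality bound the left hand side by
$$\sum_{s,t}\sqrt{\mu_s\mu_t}\,|H^{ts}|\le\Big(\sum_{s,t}\mu[s,t]\,|H^{ts}|^2\Big)^{1/2}\Big(\sum_{s,t}\frac{\mu_s\mu_t}{\mu[s,t]}\Big)^{1/2}.$$
A contraction of rank at most $r$ has squared Frobenius norm at most $r$. The first sum on the right is therefore at most
$$\sum_v\mu_v\big(|H_{\ge v,\le v}|^2+|H_{\le v,\ge v}|^2\big)\le2r.$$
For $s<t$ we have $\mu_s/\mu[s,t]\le\ln(\mu[s,t]/\mu[s+1,t])$. Summed over $s<t$, these terms telescope to at most $\ln(1/\mu_t)$. The same holds for $s>t$. Hence the second sum is at most $\sum_t\mu_t(1+2\ln(1/\mu_t))\le1+2\ln T$. □

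*Proof (of Proposition 2)* Take optimal multipliers in (3.2), add $\varepsilon>0$ to every component, and multiply by $1+\varepsilon$. Call the result $(\alpha,\beta)$. It satisfies (3.2) with the right hand side multiplied by $\rho=1/(1+\varepsilon)$. Set $D_\alpha=\operatorname{diag}(\alpha)^{1/2}$ and $D_\beta=\operatorname{diag}(\beta)^{1/2}$. Replacing $(u,\zeta)$ by $(su,\zeta/s)$ and optimizing over $s>0$ gives
$$u^\top\Lambda B\zeta\le2\rho\,|D_\alpha u|\,|D_\beta W\zeta|\qquad\forall(u,\zeta)\in\mathcal L_t,\ \forall t.\tag{3.4}$$

A Cholesky factorization in reversed order gives an invertible causal $R$ with $R^\top R=W^\top D_\beta^2W$. Comparing off-diagonal blocks yields
$$R_{\ge t,\ge t}^\top R_{\ge t,<t}=W_{\ge t,\ge t}^\top(D_\beta^2)_{\ge t,\ge t}W_{\ge t,<t},$$
so $\operatorname{ord}R\le d$. The formulas for $2\times2$ block triangular matrices show that inversion preserves the order, and that the order of a product is at most the sum of the orders. Define
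$$F=D_\alpha^{-1}\Lambda A,\qquad G=\tfrac12D_\alpha^{-1}\Lambda BR^{-1},\qquad Q=D_\beta WR^{-1}.$$
Then $\operatorname{ord}[F\ G]\le2d$, $\operatorname{ord}Q\le2d$ and $Q^\top Q=I$.

With $o=D_\alpha u$ and $\eta=R\zeta$, inequality (3.4) is the hypothesis of Lemma 1. We obtain a causal contraction $V=FX'+G$ of order at most $2d$. Put $X=2X'R$ and $H=VQ^\top$. Since $R=Q^\top D_\beta W$,
$$\Lambda(AX+B)=2D_\alpha VR=2D_\alpha HD_\beta W.$$
By (2.2) and (2.3),
$$g(\lambda)\le2\sum_{i,j}\sqrt{\alpha_i\beta_j}\,|H_{ij}|.$$
The matrix $H$ is a contraction. By causality,
$$H_{\ge t,\le t}=V_{\ge t,\le t}(Q_{\le t,\le t})^\top,\qquad H_{\le t,\ge t}=V_{\le t,\le t}(Q_{\ge t,\le t})^\top.$$
Both blocks have rank at most $2d+k_t\le3d$. Apply Lemma 2 and let $\varepsilon\to0$. □

### 3.3 Construction of the dual rule

**Proposition 3** *Every feasible solution of (3.1) with objective value $\hat\gamma$ yields a factor model for $\theta\Xi$ and a dual linear decision rule of value*
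$$\frac{\theta\hat\gamma}{2\tau_m\tau_l}-b^\top\lambda.$$

*Remark 1* The factors constructed below have second moment matrix $\frac12I$. Their probabilities need not be computed in order to evaluate the bound.

*Proof (of Proposition 3)* Number the pairs so that $t(\nu)$ is nondecreasing. We define scalar martingale differences $\omega^\nu\in\{-1,0,1\}$ one at a time and assign $\omega^\nu$ to stage $t(\nu)$. Call the process *active* at step $\nu$ if, for every $n<\nu$,
$$\Big\|\sum_{\nu'\le n}\omega^{\nu'}u^{\nu'}\Big\|_\infty\le\tau_m-1,\qquad\Big\|\sum_{\nu'\le n}\omega^{\nu'}W\zeta^{\nu'}\Big\|_\infty\le\tau_l-1.$$
Let $\pi_\nu$ be the probability of this event. It is determined by the earlier steps.

We use the maximal Azuma–Hoeffding inequality. If the increments of a martingale starting at zero are bounded in modulus by numbers whose squares sum to at most one, then it leaves $[-s,s]$ with probability at most $2e^{-s^2/2}$. The constraints of (3.1) and a union bound give
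$$1-\pi_\nu\le m\cdot\frac2{8m}+l\cdot\frac2{8l}=\frac12.$$
If the process is active, let $\omega^\nu$ take each of the values $\pm1$ with conditional probability $1/(4\pi_\nu)$. In all other cases let $\omega^\nu=0$. Then the $\omega^\nu$ are martingale differences with $\mathbb E(\omega\omega^\top)=\frac12I$.

Each step changes each monitored sum by at most one, and an inactive process no longer moves. Hence
$$u:=\sum_\nu\omega^\nu u^\nu\quad\text{and}\quad\zeta:=\sum_\nu\omega^\nu\zeta^\nu$$
always satisfy $\|u\|_\infty\le\tau_m$ and $\|W\zeta\|_\infty\le\tau_l$. Set
$$y=\lambda+\Lambda u/\tau_m,\qquad\xi=\theta\zeta/\tau_l.$$
Both maps are causal, $y\ge0$ and $\xi\in\theta\Xi$. Since $\lambda\in\mathcal D$, the conditional expectation in (2.4) equals
$$\frac1{\tau_m}\sum_{\nu:\,t(\nu)\le t}\omega^\nu(A^\top\Lambda u^\nu)_t,$$
which vanishes by the definition of $\mathcal L_{t(\nu)}$. The stated value follows from $\mathbb E(\omega)=0$ and $\mathbb E(\omega\omega^\top)=\frac12I$. □

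For boxes, one logarithm can be removed by a truncation argument familiar from proofs of Grothendieck's inequality [1].

**Proposition 4** *If $W=I$, then $\varphi^l(\theta)\ge\theta\gamma(\lambda)/(8\tau_m)-b^\top\lambda$.*

*Proof* Construct $u$, $\zeta$ and $y$ as above from an optimal solution of (3.1). Clip each component of $\zeta$ to $[-3,3]$, call the result $\zeta^c$, and put $\zeta^r=\zeta-\zeta^c$. Both parts have mean zero because the law of $\omega$ is symmetric. Each component satisfies
$$\mathbb E\big((\zeta^r_j)^2\big)\le\int_0^\infty4s\,e^{-(3+s)^2/2}\,ds\le\tfrac49e^{-9/2}<\tfrac1{100}.$$

Let $\Delta_t=\mathbb E(\cdot\mid\omega_{\le t})-\mathbb E(\cdot\mid\omega_{<t})$. The vector $\Delta_t(u,10\zeta^r)$ takes values in $\mathcal L_t$. By orthogonality of martingale differences, the second moment matrices of these vectors are feasible in (3.1), with objective value $10\,\mathbb E(u^\top\Lambda B\zeta^r)$. Therefore
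$$\mathbb E(u^\top\Lambda B\zeta^c)\ge\big(\tfrac12-\tfrac1{10}\big)\gamma(\lambda).$$
Take $\xi=\theta\zeta^c/3$ and append $(\Delta_t\xi)_{\ge t}$ to the factors of stage $t$. This gives a factor model with the same filtration. The rule $y$ has value at least $2\theta\gamma(\lambda)/(15\tau_m)-b^\top\lambda$. □

We can now state the first main result.

**Theorem 1** *Consider $\mathcal{MRP}$ over a centrally symmetric polytope, with finite nominal value and with $d$ as in (2.1). Let*
$$\kappa=10\,\tau_m\tau_l\sqrt{d(1+2\ln T)}.$$
*Then, for every $\theta>0$,*
$$\varphi^u(\theta/\kappa)\le\varphi^l(\theta)\le\varphi(\theta)\le\varphi^u(\theta).\tag{3.5}$$
*Moreover, the following statements hold.*

*(i) If $\varphi^u(\theta/\kappa)$ is finite, the coefficients of a factor model and of a dual rule with at least this value are obtained from one linear and one semidefinite program of polynomial size.*

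*(ii) If $b\le0$, then $\varphi^u(\theta)\le\kappa\,\varphi^l(\theta)$.*

*(iii) If $\Xi$ is a box, then (3.5) and (ii) hold with $\tau_l$ replaced by $4$.*

*Proof* Let $\lambda\in\mathcal D$, and take a feasible solution of (3.1) with $\hat\gamma\ge0.98\,\gamma(\lambda)$. Since $4\sqrt6/0.98<10$, Propositions 2 and 3 give a dual rule of value at least $\theta g(\lambda)/\kappa-b^\top\lambda$. Taking the supremum over $\lambda$ and using (2.3) proves the first inequality in (3.5). The others are Proposition 1.

For (i), choose $\lambda$ optimal in (2.3) at scale $\theta/\kappa$, solve (3.1) to within two percent, and factor the matrices $\Sigma_t$.

For (ii), suppose that $\bar x+X\xi$ is feasible at scale $\theta/\kappa$. Then $\kappa\bar x+X\xi$ is feasible at scale $\theta$, because $\kappa b\le b$. Hence $\varphi^u(\theta)\le\kappa\,\varphi^u(\theta/\kappa)$.

For (iii), rescale the coordinates so that $W=I$ and use Proposition 4. □

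## 4 Sharpness of the bound

The four factors in $\kappa$ come from separate estimates. We now show that one instance can incur all of them. The construction combines a filter that acts on $\log T$ time scales with two polytopes, one for the costs and one for the uncertainty.

### 4.1 Two building blocks

The filter is a causal variant of the dyadic shift [18].

**Lemma 3** *Let $L\ge1$ and $T'=2^{L-1}$. There is a lower triangular $K\in\mathbb R^{T'\times T'}$ with*
$$\|K\|\le2,\qquad\operatorname{ord}K\le L-1,\qquad\tfrac12T'L\le\sum_{s,t}|K_{ts}|\le T'L.$$

*Proof* For a dyadic interval $J\subset\{1,\dots,T'\}$, let $J^-$ and $J^+$ be its left and right halves. The Haar vectors $\psi_J=(\mathbf 1_{J^-}-\mathbf 1_{J^+})/\sqrt{\#J}$ are orthonormal. Put
$$K=I+\sum_{\#J\ge4}\psi_{J^+}\psi_{J^-}^\top.$$
The sum is a partial isometry. Its terms have disjoint supports $J^+\times J^-$ below the diagonal. There are $\max\{L-2,0\}$ interval lengths, and each contributes $T'/2$ to the sum of absolute entries. A term affects $K_{\ge t,<t}$ only if $J$ contains both $t-1$ and $t$, which holds for at most one interval of each length. □

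A *signed transversal* is a matrix with exactly one nonzero entry in each row, equal to $\pm1$. The next lemma is modelled on the decomposition of Rademacher sums into a few large terms and a Euclidean remainder [16]. In this lemma, $n$ and $k$ are arbitrary.

**Lemma 4** *For all positive integers $n,k,j$ there is a set of at most $12\cdot4^j(nk)^3$ signed transversals in $\mathbb R^{n\times k}$ with the following property. If $|\langle a,p\rangle|\le1$ for every $a$ in the set, then*
$$|p|\le8\sqrt k\qquad\text{and}\qquad|p'|\le8\sqrt{ek/j},$$
*where $p'$ is obtained from $p$ by setting its $j-1$ rows of largest norm to zero (all rows if $n<j$).*

*Proof* Let $a$ be a uniformly random signed transversal. Then $S=\langle a,p\rangle$ is a sum of independent symmetric variables, one for each row, with variances $\sigma_i^2=|p_i|^2/k$. Define the norm $f(p)=(\mathbb E S^{2j})^{1/(2j)}$.

*Step 1: moments.* Clearly $f(p)\ge|p|/\sqrt k$. Order the variances decreasingly. In the expansion of $\mathbb ES^{2j}$ all terms are nonnegative. Keeping only the products of $j$ distinct squares gives
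$$\mathbb ES^{2j}\ge\frac{(2j)!}{2^jj!}\sum_{i_1,\dots,i_j\text{ distinct}}\sigma_{i_1}^2\cdots\sigma_{i_j}^2\ge\Big(\frac je\Big)^j\Big(\sum_{i\ge j}\sigma_i^2\Big)^j.$$
Thus $|p'|\le f(p)\sqrt{ek/j}$. It remains to find a small set with $\max_a|\langle a,p\rangle|\ge f(p)/8$ for all $p$.

*Step 2: a tail bound.* Let $f(p)=1$ and $\delta=\mathbb P(|S|>1/4)$. We claim that $\delta\ge1/(4^{j+1}k)$.

If some entry of $p$ exceeds $1/4$ in modulus, it is selected with probability $1/k$. Symmetry then gives $\delta\ge1/(2k)$.

Otherwise all summands are bounded by $1/4$, and we use the stopping argument of Kahane and Hoffmann-Jørgensen. Lévy's inequality states that the partial sums $S_i$ of independent symmetric variables satisfy $\mathbb P(\max_i|S_i|>s)\le2\,\mathbb P(|S|>s)$; see [15] for both tools. It holds for every ordering of the summands. Starting from any index, the partial sums therefore move by more than $1/4$ with probability at most $2\delta$. When they first do so, they have moved by at most $1/2$. Restarting at these times gives $\mathbb P(|S|>N/2)\le(2\delta)^N$ for all integers $N\ge0$. Since $N+1\le2^N$,
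$$1=\mathbb ES^{2j}\le\sum_{N\ge0}\Big(\frac{N+1}2\Big)^{2j}(2\delta)^N\le4^{-j}\sum_{N\ge0}(2\cdot4^j\delta)^N.$$
This is impossible if $\delta\le4^{-j-1}$, which proves the claim.

*Step 3: sampling.* Every signed transversal satisfies $|\langle a,p\rangle|\le\sqrt n\,|p|\le\sqrt{nk}\,f(p)$. The unit sphere of $f$ has a net of radius $1/(8\sqrt{nk})$, in the norm $f$, with at most $(1+16\sqrt{nk})^{nk}<e^{3(nk)^2}$ points. Draw $12\cdot4^j(nk)^3$ independent transversals. By Step 2, a given net point has all its inner products bounded by $1/4$ in modulus with probability at most $e^{-3(nk)^2}$. For some draw this happens at no net point. For that draw, $\max_a|\langle a,p\rangle|\ge1/4-1/8$ on the whole sphere. □

### 4.2 The worst-case instance

Fix positive integers $L,j_1,j_2,r_1,r_2$ with
$$r_1\ge L^2j_1^2j_2,\qquad r_2\ge L^2r_1j_1j_2^2,\tag{4.1}$$
and put $r=r_1r_2$. Each observation will be an $r_1\times r_2$ matrix.

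Apply Lemma 4 with $(n,k,j)=(r_1,r_2,j_1)$. Add the $r$ coordinate matrices to the resulting set, close it under negation, and call it $\mathcal A$. Applying the lemma with $(n,k,j)=(r_2,1,j_2)$ gives a set $\mathcal W\subset\{\pm1\}^{r_2}$.

Let $\Xi_0$ be the symmetric polytope of matrices each of whose rows $v$ satisfies $|\langle w,v\rangle|\le1$ for all $w\in\mathcal W$. Every row of an element of $\mathcal A$ has at most one nonzero entry, which is $\pm1$. Hence
$$\mathcal A\subset\Xi_0.\tag{4.2}$$

The instance has an initial stage, in which $x_0$ is chosen, followed by $T'=2^{L-1}$ periods. The uncertainty set is $\Xi=\Xi_0^{T'}$, and $K$ is the matrix of Lemma 3.
$$\begin{array}{ll}\text{minimize}&x_0\\ \text{subject to}&x_{ta}(\xi_{\le t})\ge0\quad\forall t,\ \forall a\in\mathcal A,\\ &\sum_{a\in\mathcal A}x_{ta}(\xi_{\le t})\,a=\sum_{s\le t}K_{ts}\xi_s\quad\forall t,\\ &\sum_{t,a}x_{ta}(\xi_{\le t})\le x_0.\end{array}\tag{4.3}$$
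Each equation counts as two inequalities. We have $b=0$, $k_t\le r$, $\operatorname{ord}W=0$ and $\operatorname{ord}[A\ B]\le r(L-1)+1$. The state dimension is thus at most $rL$.

**Proposition 5** *Problem (4.3) satisfies $\varphi^u(1)\ge rT'L/2$.*

*Proof* Write a feasible linear rule as $x_{ta}=\bar x_{ta}+\sum_{s\le t}\langle C_{tas},\xi_s\rangle$. Since $\Xi$ is full-dimensional, the equations imply that the map $\xi\mapsto\sum_a\langle C_{tas},\xi\rangle a$ is $K_{ts}$ times the identity. Taking traces gives
$$\sum_a\langle C_{tas},a\rangle=rK_{ts}.$$
By (4.2), we may evaluate $x_{ta}\ge0$ at $\xi_s=\pm a$, with a separate sign for each $s$. Thus $\bar x_{ta}\ge\sum_s|\langle C_{tas},a\rangle|$. The last constraint at $\xi=0$ now gives $x_0\ge r\sum_{s,t}|K_{ts}|$. □

**Proposition 6** *Problem (4.3) satisfies $0<\varphi(1)\le420\,T'\sqrt{r/(j_1j_2)}$.*

*Proof* Any $\xi_1\ne0$ forces a positive cost, so $\varphi(1)>0$. For the upper bound, use the cheapest nonnegative representation in every period. With $\mathcal A^\circ=\{p:\langle a,p\rangle\le1\ \forall a\in\mathcal A\}$, linear programming duality gives
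$$\varphi(1)\le\max\Big\{\sum_{s,t}K_{ts}\langle p_t,\xi_s\rangle:p_t\in\mathcal A^\circ,\ \xi_s\in\Xi_0\Big\}.$$

Lemma 4 splits each $p\in\mathcal A^\circ$ as $p'+p''$. Here $|p'|\le8\sqrt{er_2/j_1}$, while $p''$ has fewer than $j_1$ nonzero rows and $|p''|\le8\sqrt{r_2}$. All entries of $p'$ lie in $[-1,1]$ because $\mathcal A$ contains the signed coordinate matrices.

The lemma also shows that each row of $\xi\in\Xi_0$ has norm at most $8$. Applied row by row, it gives $\xi=\xi'+\xi''$, where $|\xi'|\le8\sqrt{er_1/j_2}$ and $\xi''$ retains fewer than $j_2$ entries of each row of $\xi$.

Put $\Gamma=\sqrt{r/(j_1j_2)}$ and write
$$\langle p,\xi\rangle=\langle p',\xi'\rangle+\langle p'',\xi\rangle+\langle p',\xi''\rangle.$$
The two conditions in (4.1) give
$$|\langle p'',\xi\rangle|\le64\sqrt{r_2j_1}\le\frac{64\,\Gamma}L,\qquad|\langle p',\xi''\rangle|\le8r_1\sqrt{j_2}\le\frac{8\,\Gamma}L.$$
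Since $\sum|K_{ts}|\le T'L$, these terms contribute at most $72\,T'\Gamma$. For the remaining terms we use the spectral norm:
$$\sum_{s,t}K_{ts}\langle p_t',\xi_s'\rangle\le\|K\|\Big(\sum_t|p'_t|^2\Big)^{1/2}\Big(\sum_s|\xi_s'|^2\Big)^{1/2}\le128e\,T'\Gamma.$$
The claim follows from $128e+72<420$. □

Choosing the parameters gives the second main result.

**Theorem 2** *There is a universal constant $c_0>0$ with the following property. Let $d,T,m,l$ be positive integers with*
$$T\ge2,\qquad\min\{m,l\}\ge(dT)^8,\qquad d\ge(\log_2ml)^{16}.$$
*Then some robust instance of $\mathcal{MRP}$, with $b=0$ and with its four parameters at most $d,T,m,l$, satisfies*
$$\varphi^u(\theta)\ge c_0\sqrt{d\,\ln T\,\ln m\,\ln l}\;\varphi(\theta)>0\qquad\forall\theta>0.$$
*There is also an instance over a box that satisfies this inequality without the factor $\ln l$. In this parameter range, the shrinkage factors and cost ratios of Theorem 1 are therefore optimal up to a universal constant.*

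*Proof* Choose
$$L=1+\lfloor\log_2(T-1)\rfloor,\qquad j_1=\lfloor\tfrac14\log_2m\rfloor,\qquad j_2=\lfloor\tfrac14\log_2l\rfloor,$$
$$r_1=L^2j_1^2j_2,\qquad r_2=\lfloor d/(Lr_1)\rfloor.$$
Each of $L,j_1,j_2$ is at most $\log_2ml$, so $d\ge L^7j_1^5j_2^4$. This implies (4.1) and $d/2\le rL\le d$.

The instance has $T'+1\le T$ stages. Its number of constraints is
$$T'(\#\mathcal A+2r)+1\le29\,Td^3\sqrt m\le m,$$
and $W$ has $T'r_1\,\#\mathcal W\le12\,Td^3\sqrt l\le l$ rows. By Propositions 5 and 6,
$$\frac{\varphi^u(1)}{\varphi(1)}\ge\frac{L\sqrt{rj_1j_2}}{840}\ge\frac{\sqrt{dLj_1j_2/2}}{840}.$$
Here $L\ge\log_2T$, $j_1\ge\frac18\log_2m$ and $j_2\ge\frac18\log_2l$. Since $b=0$, both values are proportional to $\theta$. The cost ratio therefore equals the required shrinkage factor.

For the box, take $r_2=j_2=1$, $r_1=\lfloor d/L\rfloor$ and $\Xi_0=[-1,1]^{r_1}$. In Proposition 6 use $\xi'=\xi$ and $\xi''=0$. The second condition in (4.1) is then unnecessary, and all other steps are unchanged. □

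## 5 Examples and limitations

**Inventory management.** In the production and inventory model of [4, 13], the past affects the future only through the inventory level, the accumulated cost, and the cumulative output of each of the $I$ factories. Hence $d\le I+2$ for every horizon. The uncertainty set is a box and $m=O(IT)$. For fixed $I$, Theorem 1 gives a factor $O(\log T)$. The constants are not optimized, so this is a statement about growth and does not predict the small gaps measured in [13].

**The choice of distribution.** Minimize $x_0$ subject to
$$\Big|\sum_{t=2}^T\xi_t-x_1\Big|\le x_0\qquad\forall\xi\in[-1,1]^{T-1},$$
where $x_0$ and $x_1$ are first stage decisions. The optimal value is $T-1$, and $d=m=2$.

Take any product distribution whose support is the box, with means $\mu_t$, and consider dual rules that are linear in $\xi$. Dual feasibility forces
$$y^\pm=\tfrac12+\sum_ta_t^\pm(\xi_t-\mu_t),\qquad\sum_t|a_t^\pm|(1-|\mu_t|)\le\tfrac12.$$
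Since $\operatorname{Var}\xi_t\le2(1-|\mu_t|)$, the dual value $\sum_t(a_t^+-a_t^-)\operatorname{Var}\xi_t$ is at most $2$. Every such distribution thus loses a factor of order $T$, including those concentrated near a worst-case scenario. Theorem 1 guarantees a factor model that loses only $O(\sqrt{\log T})$. In this example, a single random sign shared by all stages is in fact exact.

**Limitations.** The guarantee does not extend to stochastic programs with a prescribed distribution. For independent uniform variables on $[-1,1]$, minimizing $\mathbb E(x_T)$ subject to $x_T\ge|\sum_t\xi_t|$ costs $O(\sqrt T)$, whereas every feasible linear rule costs at least $T$.

For an asymmetric polytope $\Xi'=\{\xi:W\xi\le\mathbf 1\}$ with $-\Xi'\subset\sigma\Xi'$, the inclusions $\Xi\subset\Xi'\subset\sigma\Xi$ give (3.5) with the factor $\sigma\kappa$. We do not claim that this is sharp. Nor do we claim sharpness outside the parameter range of Theorem 2.
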